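\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}

\begin{document}

\title[The optimal exponent in estimates for concentration functions]
{The optimal exponent in arithmetic estimates for concentration functions of non-identically distributed summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For i.i.d. summands, Eliseeva and Zaitsev bounded the concentration function of $\sum a_kX_k$ by a term inversely proportional to the least common denominator of the weights, plus an exponential remainder. We find how far this bound extends to independent summands with different laws. Suppose that every symmetrized law contains a fraction $\theta$ of one fixed measure, where masses are measured by Ess\'een's truncated second moment. Then the bound holds with the power $\theta$ of the least common denominator. For every $\theta\in(0,1]$ we construct examples showing that no larger power is possible. A loss of power occurs even for fixed finite families of laws that are arbitrarily close in total variation. For a finite family of non-degenerate lattice laws with finite variances, the optimal power is $1/d$, where $d$ is the rank over $\mathbf Q$ of the reciprocals of the spans.
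\end{abstract}

\keywords{concentration functions, lower bounds, the Littlewood--Offord problem, least common denominator, Ginibre's inequality}
\subjclass{Primary 60E15; secondary 60G50}
\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent real random variables and let $a=(a_1,\ldots,a_n)\in\R^n$, $a\ne0$. We write $F_a$ for the law of $\sum_k a_kX_k$, and
$$Q(F,\lambda)=\sup_{x\in\R}F\{[x,x+\lambda]\},\qquad\lambda\ge0,$$
for the concentration function of a law $F$. The known bounds for $Q(F_a,\lambda)$ through the least common denominator of $a$ assume that the $X_k$ are identically distributed. Our purpose is to find what must be lost when this assumption is relaxed.

Let $G_k$ be the law of $\widetilde X_k=X_k-X_k'$, where $X_k'$ is an independent copy of $X_k$. For a finite Borel measure $V$ on $\R$, put
$$M(V,\tau)=\int\min\{x^2/\tau^2,1\}\,V\{dx\},\qquad\tau>0.$$
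By $V\wedge W$ we denote the largest measure not exceeding $V$ and $W$, and by $E_y$ the unit mass at $y$. The letter $c$ stands for positive absolute constants. The notation $A\ll B$ means $A\le cB$, and $A\asymp B$ means $A\ll B\ll A$. A subscript indicates what else the constants may depend on. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.

We freely use the inequality $Q(F,\mu)\le(1+\mu/\lambda)Q(F,\lambda)$. We also need Ess\'een's bound in terms of the characteristic function (see \cite{Petrov}),
\begin{equation}\label{ess}
Q(F,1)\ll\int_0^1|\widehat F(t)|\,dt,
\end{equation}
and the following two classical results.

\begin{proposition}[Ess\'een \cite{Esseen}]\label{pE}
For independent $Y_1,\ldots,Y_n$,
$$Q\Big(\mathcal L\Big(\sum_kY_k\Big),1\Big)\ll\Big(\sum_k\E\min\{\widetilde Y_k^2,1\}\Big)^{-1/2}.$$
\end{proposition}

\begin{proposition}[Kesten \cite{Kesten}]\label{pK}
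If $Q(W,1)\le1/2$, then $Q(W^{*r},1)\ll Q(W,1)/\sqrt r$ for all integers $r\ge1$.
\end{proposition}

Put $\psi(t)=\operatorname{dist}(ta,\Z^n)$. For $\alpha,D>0$ and $0<\gamma\le1$, the condition of Rudelson and Vershynin \cite{RV} is
\begin{equation}\label{RV}
\psi(t)\ge\min\{\gamma t\|a\|,\alpha\}\quad\text{for all }t\in[0,D].
\end{equation}
In other words, the least common denominator of $a$ is at least $D$. Friedland and Sodin \cite{FS} require that $\psi(t)\ge\alpha$ for $1/(2\|a\|_\infty)\le t\le D$. This implies \eqref{RV} with $\gamma=1$. All the examples below satisfy their condition as well. Throughout,
$$N=\gamma\|a\|D/\alpha .$$
Eliseeva and Zaitsev refined the results of \cite{FS} and \cite{RV} as follows.

\begin{proposition}[\cite{EZ}, Corollaries 2 and 4]\label{pEZ}
Let the $X_k$ be i.i.d., let $M=M(G_1,\tau)$, and assume \eqref{RV}. Then
$$Q(F_a,\tau/D)\ll\frac{N^{-1}}{\alpha\sqrt M}+\exp(-c\,\alpha^2M).$$
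\end{proposition}

For comparison, assume \eqref{RV} with $N\ge1$, and let the $X_k$ have any laws with $M(G_k,\tau)\ge M$. We have $\sum_k\min\{D^2a_k^2,1\}\ge\psi(D)^2\ge\alpha^2$. So Proposition~\ref{pE}, applied to $Y_k=Da_kX_k/\tau$, gives
\begin{equation}\label{triv}
Q(F_a,\tau/D)\ll\frac1{\alpha\sqrt M}.
\end{equation}
Thus the arithmetic gain in Proposition~\ref{pEZ} is the factor $N^{-1}$.

Later refinements and extensions \cite{V}, \cite{EGZ}, \cite{EZ2}, \cite{GZ} also concern i.i.d. summands. Some assumption on the laws is needed, as one sees by taking $X_k=\pm1/a_k$. Livshyts, Tikhomirov and Vershynin \cite{LTV} pointed out that the least common denominator does not apply to inhomogeneous sums. They replaced it by a randomized version, which depends on the weights and the laws jointly (see also \cite{Fer}). We keep condition \eqref{RV}, which involves the weights alone, and measure how much the laws have in common.

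Let $0<M\le1$ and $0<\theta\le1$. Our assumption is that there is a finite measure $V$ such that
\begin{equation}\label{O}
M(V,\tau)\le M/\theta\qquad\text{and}\qquad M(V\wedge G_k,\tau)\ge M\quad(k=1,\ldots,n).
\end{equation}
Here are three cases in which it holds.

(i) For i.i.d. summands, take $V=G_1$, $M=M(G_1,\tau)$ and $\theta=1$.

(ii) Let the $G_k$ take at most $m$ different values, with $M(G_k,\tau)\ge M$. Then $\theta=1/m$ is admissible: let $V$ be the sum of the distinct measures $MG_k/M(G_k,\tau)$.

(iii) Let $\sup_B|\PP(X_k\in B)-F\{B\}|\le\varepsilon$ for all $k$, and let $G$ be the symmetrization of $F$. The measure $G-G\wedge G_k$ has mass at most $2\varepsilon$. So, if $M(G,\tau)>2\varepsilon$, we may take $V=G$, $M=M(G,\tau)-2\varepsilon$ and $\theta=1-2\varepsilon/M(G,\tau)$.

Our first result shows that, under \eqref{O}, the gain cannot be better than $N^{-\theta}$.

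\begin{theorem}\label{t1}
Let $0<\theta\le1$, $0<M\le1/2$, $\alpha^2M\ge1$ and $N\ge2$. There exist $n$, $a$, $D$ and independent finitely supported $X_k$ such that \eqref{O} holds with $\tau=1$, \eqref{RV} holds with $\gamma=1$ and $\|a\|D/\alpha=N$, and
\begin{equation}\label{low1}
Q(F_a,0)\gg\frac{N^{-\theta}}{\alpha\sqrt M\,(\log N)^{5/2}}.
\end{equation}
If $\theta=d/m$ with integers $1\le d\le m$, there is such an example with at most $m$ different laws and
\begin{equation}\label{low2}
Q(F_a,0)\gg_m\frac{N^{-\theta}}{\alpha\sqrt M}.
\end{equation}
\end{theorem}

Next we show that the exponent $\theta$ is exact. Let $H^\lambda$ be the infinitely divisible law with characteristic function $\exp\big(-\frac\lambda2\sum_k(1-\cos a_kt)\big)$.

\begin{theorem}\label{t2}
Under condition \eqref{O}, for all $a$ and all $\varepsilon>0$,
$$Q(F_a,\tau\varepsilon)\ll Q\big(H^{M/(4\theta)},\varepsilon\big)^\theta.$$
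\end{theorem}

Comparison with $H^\lambda$ is the method of \cite{EZ}. It was made into a general inequality for i.i.d. summands in \cite{EZ2} and \cite{GZ}, where measures $V\le G_1$ are also used. The new point here is the case $\theta<1$, in which the laws need have no part common to them all.

\begin{corollary}\label{c1}
Under conditions \eqref{RV} and \eqref{O},
$$Q(F_a,\tau/D)\ll\big(\gamma\|a\|D\sqrt M\big)^{-\theta}+\exp(-\alpha^2M).$$
\end{corollary}

The next theorem recovers the factor $1/(\alpha\sqrt M)$ of Theorem~\ref{t1}.

\begin{theorem}\label{t3}
Assume \eqref{RV} with $N\ge1$, and \eqref{O}. Let $m$ be the number of different laws among the $G_k$, and put $\ell=\min\{m,(1+\theta\log N)^{1-\theta}\}$. Then
$$Q(F_a,\tau/D)\ll\sqrt\ell\;\frac{N^{-\theta}}{\alpha\sqrt M}+\exp(-c\,\alpha^2M).$$
\end{theorem}

For $\theta=1$ this is the bound of Proposition~\ref{pEZ}. As $\theta\to0$, its main term becomes Ess\'een's bound \eqref{triv}. Theorems~\ref{t1} and~\ref{t3} give at once the following statement.

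\begin{corollary}\label{c2}
Let $0<\theta\le1$, $0<M\le1/2$, $N\ge2$ and $\alpha^2M\ge c_0\log N$, where $c_0$ is a sufficiently large absolute constant. Let $Q^*$ be the supremum of $Q(F_a,\tau/D)$ over all sums satisfying \eqref{RV} and \eqref{O} with these $\theta,M,\alpha,N$. Then
$$(\log N)^{-5/2}\ll\alpha\sqrt M\,N^\theta\,Q^*\ll(\log N)^{1/2}.$$
If $\theta=d/m$ with integers $1\le d\le m$, and at most $m$ different laws are allowed, then $Q^*\asymp_mN^{-\theta}/(\alpha\sqrt M)$.
\end{corollary}

We do not know the exact logarithmic factor when the number of laws is unrestricted.

The laws in Theorem~\ref{t1} depend on $N$, but the loss of power persists for fixed laws. For a finite family $\mathcal F$ of laws, let $\varkappa(\mathcal F)$ be the supremum of all $\kappa\ge0$ with the following property. There are $C,b>0$ such that
\begin{equation}\label{kap}
Q(F_a,1/D)\le C(\gamma\|a\|D)^{-\kappa}+C\exp(-b\alpha^2)
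\end{equation}
for all $n,a,\alpha,\gamma,D$ satisfying \eqref{RV} and all independent $X_k$ with laws in $\mathcal F$. Proposition~\ref{pEZ} gives $\varkappa\ge1$ for a single non-degenerate law. Corollary~\ref{c1} gives $\varkappa\ge\theta$ for a family satisfying \eqref{O}.

\begin{theorem}\label{t4}
{\rm(a)} For integers $1\le d\le m$ and $0<M\le1/2$, there is a family $\mathcal F$ of at most $m$ finitely supported laws which satisfies \eqref{O} with $\tau=1$ and $\theta=d/m$, and has $\varkappa(\mathcal F)=d/m$.

{\rm(b)} Let $m\ge3$ and $\omega_j=1/(\pi+j)$, $j=1,\ldots,m$. Let $F_j$ be the uniform law on $\{\omega_i:i\ne j\}$. Then $\varkappa(\{F_1,\ldots,F_m\})=1-2/m$.
\end{theorem}

Each law in (b) is at total variation distance $1/m$ from the uniform law on all the $\omega_i$. So Proposition~\ref{pEZ} can fail by a power under arbitrarily small perturbations in total variation. Letting $m\to\infty$, we also see that the constant $2$ in the exponent $1-2\varepsilon/M(G,\tau)$ of case (iii) cannot be decreased.

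For a particular family, $\varkappa$ may exceed every admissible $\theta$. For lattice laws we can compute it.

\begin{theorem}\label{t5}
Let $\mathcal F$ consist of non-degenerate lattice laws with finite variances and spans $h_1,\ldots,h_m$. Let $d$ be the dimension of the vector space over $\mathbf Q$ generated by $1/h_1,\ldots,1/h_m$. Then $\varkappa(\mathcal F)=1/d$.
\end{theorem}

For example, if the summands may be either $\pm1$ or $\pm\sqrt2$ with equal probabilities, the optimal exponent is $1/2$.

The examples in Theorem~\ref{t1} come from the Chinese remainder theorem. The upper bounds start with H\"older's inequality, as in \cite{EZ}. We then use Ginibre's correlation inequality \cite{Gin} to show that minus the logarithm of a smoothed concentration function of $H^\lambda$ is submodular in the set of weights. A related inequality for lattices is due to Regev and Stephens-Davidowitz \cite{RS}. Submodularity gives access to standard tools: Shearer's inequality in the form of \cite{MT}, and uncrossing (see \cite{Lov}). We include the short proofs of these three facts.

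\section{Proofs}

We write $\langle x\rangle$ for the distance from $x$ to $\Z$. The following consequence of Chebyshev's inequality is used in all the examples (compare the example in \cite{EGZ}). If the variances of the coordinates of a random vector in $\Z^d$ are at most $\sigma^2$, where $\sigma\ge1$, then it has an atom of mass $\gg_d\sigma^{-d}$.
\medskip

\emph{Proof of Theorem \ref{t1}.} Let $q_1,\ldots,q_m\ge1$ be real numbers. Let $I$ be a random subset of $\{1,\ldots,m\}$ with $\PP(j\in I)=\theta$ for every $j$, and put $x_I=\prod_{j\in I}q_j$. Denote by $U$ the law of $x_I$, and by $U_j$ its conditional law given $j\in I$. Choose $p\le1/2$ with $2p(1-p)=M$, so that $p\le M$. Define
\begin{equation}\label{laws}
F_j=(1-p)E_0+p\,U_j,\qquad V=\theta^{-1}p(1-p)(U+\overline U),
\end{equation}
where the bar denotes reflection in the origin. The measure $p(1-p)(U_j+\overline U_j)$ has mass $M$ and is carried by $\{|x|\ge1\}$. It is dominated both by $V$ and by the symmetrization of $F_j$. Since $M(V,1)=M/\theta$, these laws satisfy \eqref{O} with $\tau=1$.

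Now let the $q_j\ge2$ be pairwise coprime integers with $\Pi=q_1\cdots q_m\ge N$. For each $j$, take $\lceil4\alpha^2q_j^2\rceil$ summands with weight $1/q_j$ and law $F_j$; here $\lceil x\rceil$ is the least integer $\ge x$. As $\alpha\ge1$, we have $4m\alpha^2\le\|a\|^2\le5m\alpha^2$.

Suppose that $\langle t/q_j\rangle<1/(2q_j)$ for all $j$. Then $t$ is at distance less than $1/2$ from a multiple of each $q_j$. These multiples are all the same integer, which is therefore divisible by $\Pi$. This is impossible for $1/2\le t\le\Pi-1/2$. For such $t$, some $j$ thus has $\langle t/q_j\rangle\ge1/(2q_j)$, and so $\psi(t)\ge\alpha$. For $0\le t\le1/2$ we have $\psi(t)=t\|a\|$. Hence \eqref{RV} holds with $\gamma=1$ and $D=N\alpha/\|a\|\le\Pi/2$.

Every atom of $F_j$ is divisible by $q_j$, so $\sum_ka_kX_k$ is integer-valued. Its variance is at most $p\|a\|^2x_*^2\le5m\alpha^2Mx_*^2$, where $x_*$ is the largest value of $x_I$. Consequently,
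\begin{equation}\label{gen}
Q(F_a,0)\gg\big(\sqrt m\,x_*\,\alpha\sqrt M\big)^{-1}.
\end{equation}

If $\theta=d/m$, let $I$ be a uniformly chosen $d$-element set. Let $q_j$ be the least power of the $j$th prime that is at least $N^{1/m}$. Then $x_*\ll_mN^{d/m}$, and \eqref{low2} follows.

For arbitrary $\theta$, let $q_1<\cdots<q_m$ be the first $m$ primes, where $m$ is minimal with $\Pi\ge N$. Then $\Pi\le Nq_m$, and $m\le q_m\ll\log N$ by Chebyshev's estimates for primes. Divide a circle of length $\log\Pi$ into consecutive arcs of lengths $\log q_j$. Let $I$ consist of those $j$ for which the $j$th arc begins in a uniformly placed arc of length $\theta\log\Pi$. Then $\PP(j\in I)=\theta$ and $x_*\le\Pi^\theta q_m\le N^\theta q_m^2$. Now \eqref{gen} gives \eqref{low1}. $\square$
\medskip

We turn to the upper bounds. Let $\xi$ be a standard normal variable. If $W$ is a law with $\widehat W\ge0$, then \eqref{ess} gives
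$$\E\widehat W(\xi)=\int e^{-y^2/2}\,W\{dy\}\ll Q(W,1)\ll\int_0^1\widehat W(t)\,dt\ll\E\widehat W(\xi).$$
We record this, together with an evident monotonicity:
\begin{equation}\label{gauss}
\E\widehat W(\xi)\asymp Q(W,1)\asymp\int_0^1\widehat W(t)\,dt,\qquad
\E\widehat W(z\xi)\le\E\widehat W(\xi)\quad(z\ge1).
\end{equation}
For $J\subset[n]=\{1,\ldots,n\}$ and $\lambda>0$, put
$$\varphi_k(t)=1-\cos2\pi a_kt,\qquad\varphi_J=\sum_{k\in J}\varphi_k,\qquad\psi_J(t)^2=\sum_{k\in J}\langle a_kt\rangle^2,$$
$$g_\lambda(J)=-\log\E\exp(-\lambda\varphi_J(\xi)).$$
The function $e^{-\lambda\varphi_J}$ is a positive characteristic function, and $\varphi_J\ge8\psi_J^2$. Therefore
\begin{equation}\label{gpsi}
e^{-g_\lambda(J)}\ll\int_0^1\exp(-8\lambda\psi_J(t)^2)\,dt.
\end{equation}

\begin{lemma}\label{lG}
For every $a$, the function $g_\lambda$ is non-decreasing, vanishes on the empty set, and satisfies
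$$g_\lambda(J\cup J')+g_\lambda(J\cap J')\le g_\lambda(J)+g_\lambda(J').$$
\end{lemma}

\emph{Proof.} Only the last assertion needs proof. Let $Z=\E\exp(-\sum_k\lambda_k\varphi_k(\xi))$, where $\lambda_k\ge0$. It suffices to show that $\partial^2\log Z/\partial\lambda_i\partial\lambda_j\ge0$. We follow Ginibre \cite{Gin}. Put $b_k=2\pi a_k$, and let $\xi'$ be an independent copy of $\xi$. The derivative is a positive multiple of
$$\E\,(\cos b_i\xi-\cos b_i\xi')(\cos b_j\xi-\cos b_j\xi')\exp\Big(\sum_k\lambda_k(\cos b_k\xi+\cos b_k\xi')\Big).$$
The variables $u=(\xi+\xi')/2$ and $v=(\xi-\xi')/2$ are i.i.d. In terms of them, this expectation equals
$$4\,\E\,\sin b_iu\,\sin b_ju\,\sin b_iv\,\sin b_jv\,\exp\Big(2\sum_k\lambda_k\cos b_ku\,\cos b_kv\Big).$$
Expanding the exponential gives an absolutely convergent series. Its terms are non-negative multiples of expressions $\E f(u)f(v)=(\E f(u))^2$ with real $f$. $\square$
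\medskip

\emph{Proof of Theorem \ref{t2}.} Replacing $X_k$ by $X_k/\tau$ and $a$ by $a/\varepsilon$, we may assume that $\tau=\varepsilon=1$. Apply \eqref{ess} to $2\pi\sum_ka_kX_k$ and use $|w|\le\exp(-(1-|w|^2)/2)$. This gives
\begin{equation}\label{start}
Q(F_a,1)\ll\E\exp\Big(-\frac12\sum_k\int\varphi_k(x\xi)\,G_k\{dx\}\Big).
\end{equation}
For $x\ne0$, put $z(x)=|x|\lceil1/|x|\rceil\ge1$. Since $|\sin ry|\le r|\sin y|$ for positive integers $r$, we have
$$\varphi_k(xt)\ge\tfrac14\min\{x^2,1\}\,\varphi_k(z(x)t).$$

Enlarging $V$ if necessary, we assume that the measure $\mu\{dx\}=\min\{x^2,1\}V\{dx\}$ has mass exactly $M/\theta$. By \eqref{O}, there are Borel functions $0\le f_k\le1$ with $f_kV\le G_k$ and $\int f_k\,d\mu=M$. We choose them so that $f_k$ depends only on $G_k$. Let $x$ have law $\theta\mu/M$, and let $u$ be independent of $x$ and uniform on $(0,1)$. Put
$$I=\{k:f_k(x)>u\},\qquad z=z(x),\qquad\Lambda=\frac M{8\theta},\qquad\Phi(t)=\Lambda\,\E\varphi_I(zt).$$
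Then $\PP(k\in I)=\theta$ for every $k$, and \eqref{start} yields
\begin{equation}\label{Phi}
Q(F_a,1)\ll\E e^{-\Phi(\xi)}.
\end{equation}

For any random pair $(I,z)$ with $z\ge1$, independent of $\xi$, and any $\lambda>0$, we have
\begin{align}
\E_\xi\exp\big(-\lambda\,\E_{I,z}\varphi_I(z\xi)\big)&\le\exp\big(\E_{I,z}\log\E_\xi e^{-\lambda\varphi_I(z\xi)}\big)\notag\\
&\le\exp(-\E g_\lambda(I)).\label{hold}
\end{align}
The first inequality is H\"older's: divide by its right-hand side and apply Jensen's inequality for each fixed $\xi$. The second follows from \eqref{gauss}.

Put $w_k=g_\lambda([k])-g_\lambda([k-1])$. Add the elements of a set $J$ one at a time, in increasing order. By Lemma~\ref{lG}, adding $k$ increases $g_\lambda$ by at least $w_k$. Thus $g_\lambda(J)\ge\sum_{k\in J}w_k$, and $\E g_\lambda(I)\ge\theta g_\lambda([n])$. We obtain
\begin{equation}\label{shear}
\E e^{-s\Phi(\xi)}\le\exp\big(-\theta g_{s\Lambda}([n])\big),\qquad s>0.
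\end{equation}
Finally, $\exp(-\Lambda\varphi_{[n]}(t))$ is the characteristic function of $H^{2\Lambda}$ at $2\pi t$. So $\exp(-g_\Lambda([n]))\ll Q(H^{2\Lambda},1)$ by \eqref{gauss}. The theorem follows from \eqref{Phi} and \eqref{shear} with $s=1$. $\square$
\medskip

\emph{Proof of Corollary \ref{c1}.} By rescaling, let $\tau=D=1$. Then \eqref{RV} says that $\psi(t)\ge\alpha\min\{Nt,1\}$ on $[0,1]$. By \eqref{gpsi},
\begin{equation}\label{full}
e^{-g_\lambda([n])}\ll\frac1{N\alpha\sqrt\lambda}+e^{-8\lambda\alpha^2}.
\end{equation}
Write $B=\alpha^2M$. Substituting \eqref{full} into \eqref{shear}, we get
\begin{equation}\label{sB}
\E e^{-s\Phi(\xi)}\ll\big(N\sqrt{sB}\big)^{-\theta}+e^{-sB},\qquad s>0.
\end{equation}
It remains to take $s=1$ and use \eqref{Phi}. $\square$
\medskip

Two more lemmas are needed for Theorem~\ref{t3}. The function $\psi_J(t-t')$ is a continuous pseudometric on $\R$. Let $K_J(\rho)$ be the largest number of points in $[0,1]$ whose mutual distances in this pseudometric are at least $\rho$.

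\begin{lemma}\label{lP}
There is an absolute constant $c_1$ such that, if $\rho>0$ and $K_J(\rho)\ge2$, then
$$g_\lambda(J)\ge\log\big(c_1\rho\sqrt\lambda\big)+\min\{\log K_J(\rho),\,\lambda\rho^2/20\}.$$
\end{lemma}

\emph{Proof.} Take $\rho$-separated points $t_1,\ldots,t_K\in[0,1]$, where $K=K_J(\rho)$, and let $0<\beta\le\rho/9$. Since $K\ge2$, the function $\psi_J(t-t_i)$ takes every value in $[0,\rho]$ on $[0,1]$. For each $i$ and each integer $r\ge0$ with $3\beta r\le\rho/3$, choose a point of $[0,1]$ at distance $3\beta r$ from $t_i$. We obtain at least $K\rho/(9\beta)$ points with mutual distances at least $3\beta$.

The translates of the set $\{t\in[0,1]:\psi_J(t)\le\beta\}$ by these points are disjoint and lie in $[0,2]$. Hence this set has measure at most $18\beta/(K\rho)$. Integrating over the level sets in \eqref{gpsi}, we find
$$e^{-g_\lambda(J)}\ll\frac1{K\rho\sqrt\lambda}+e^{-8\lambda\rho^2/81}\ll\frac1{\rho\sqrt\lambda}\max\big\{K^{-1},e^{-\lambda\rho^2/20}\big\}.\quad\square$$

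\begin{lemma}\label{lU}
Let $h$ be a real function on the non-empty subsets of a finite set $T$, with $h(J\cup J')+h(J\cap J')\le h(J)+h(J')$ whenever $J\cap J'\ne\varnothing$. Suppose that $\sum_ih(J_i)\ge h_0$ for every partition $\{J_i\}$ of $T$. If $I$ is a random non-empty subset of $T$ with $\PP(j\in I)=\vartheta$ for all $j\in T$, then $\E h(I)\ge\vartheta h_0$.
\end{lemma}

\emph{Proof.} Consider all systems of numbers $y_J\ge0$, indexed by the non-empty $J\subset T$, with $\sum_{J\ni j}y_J=\vartheta$ for every $j$ and $\sum y_Jh(J)\le\E h(I)$. They form a non-empty compact set. Choose one that maximizes $\sum y_J|J|^2$.

Suppose that two sets $J,J'$ of positive weight intersect and are not nested. Moving a small weight from $J$ and $J'$ to $J\cup J'$ and $J\cap J'$ preserves the constraints and increases $\sum y_J|J|^2$, which is impossible. So any two sets of positive weight are nested or disjoint, and the maximal ones form a partition of $T$.

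Subtract the smallest weight of these maximal sets from each of them, and repeat. This writes $y$ as a non-negative combination of partitions with total coefficient $\vartheta$. Hence $\sum y_Jh(J)\ge\vartheta h_0$. $\square$
\medskip

\emph{Proof of Theorem \ref{t3}.} We keep the notation above, with $\tau=D=1$. We may assume that $B=\alpha^2M\ge1$.

First we prove the bound with $\ell$ replaced by $L^{1-\theta}$, where $L=1+\theta\log N$. Let $c_2$ be a large absolute constant. If $L\le c_2$, the bound follows from \eqref{triv}. If $2L>B$, it follows from Corollary~\ref{c1}, because $B^{-\theta/2}\ll L^{(1-\theta)/2}B^{-1/2}$.

In the remaining case, let $r\ge1$ be the integer part of $B/(2L)$, so that $2L\le B/r\le4L$. Let $W$ be the compound Poisson law with characteristic function $e^{-\Phi/r}$. By \eqref{gauss} and \eqref{sB},
$$Q(W,1)\ll N^{-\theta}L^{-\theta/2}+e^{-2L}\ll N^{-\theta}L^{-\theta/2}.$$
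Since $N^{-\theta}\le e^{1-c_2}$, we have $Q(W,1)\le1/2$ if $c_2$ is large enough. Now \eqref{Phi}, \eqref{gauss} and Proposition~\ref{pK} give
$$Q(F_a,1)\ll Q(W^{*r},1)\ll N^{-\theta}L^{(1-\theta)/2}B^{-1/2}.$$

Next we prove the bound with $\ell$ replaced by $m$. If $m>B$, it follows from Corollary~\ref{c1}, so let $m\le B$. Divide $[n]$ into $m$ classes according to the law $G_k$. We identify a set of classes with their union. By the choice of the $f_k$, the random set $I$ is a set of classes.

Put $R=\alpha/(4\sqrt m)$, and let $T$ be the set of those classes $J$ for which $\max_{[0,1]}\psi_J\ge R$. Then
\begin{equation}\label{sep}
\psi_T(t)^2\ge\alpha^2-mR^2=\tfrac{15}{16}\alpha^2\qquad(1/N\le t\le1).
\end{equation}
In particular, $T$ is non-empty and $w=\PP(I\cap T\ne\varnothing)\ge\theta$. Let $(I',z')$ have the conditional law of $(I\cap T,z)$ given $I\cap T\ne\varnothing$. Put $\lambda=w\Lambda$ and $\vartheta=\theta/w$. Each class of $T$ belongs to $I'$ with probability $\vartheta$, and
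$$\theta\le\vartheta\le1,\qquad\vartheta\lambda=M/8,\qquad\Phi(t)\ge\lambda\,\E\varphi_{I'}(z't).$$
By \eqref{Phi} and \eqref{hold},
\begin{equation}\label{Ip}
Q(F_a,1)\ll\exp(-\E g_\lambda(I')).
\end{equation}

For a non-empty set of classes $J\subset T$, put $h(J)=g_\lambda(J)-\log(c_1R\sqrt\lambda)$. Since $K_J(R)\ge2$, Lemma~\ref{lP} shows that $h(J)>0$. It follows, whether or not $K_J(\rho)\ge2$, that
$$h(J)\ge\min\{\log K_J(\rho),\lambda\rho^2/20\}\quad\text{for all }\rho\ge R.$$
Define $\rho_J>0$ by $\rho_J^2=R^2+20h(J)/\lambda$. Then $\lambda\rho_J^2/20>h(J)$, and therefore $h(J)\ge\log K_J(\rho_J)$.

We claim that every partition $\{J_i\}$ of $T$ satisfies
\begin{equation}\label{part}
\sum_ih(J_i)\ge h_0=\min\{\log N,\,\lambda\alpha^2/160\}.
\end{equation}
Indeed, suppose that $\sum_ih(J_i)\le\lambda\alpha^2/160$. Then $\sum_i\rho_{J_i}^2\le3\alpha^2/16$. For each $i$, cover $[0,1]$ by $K_{J_i}(\rho_{J_i})$ balls of radius $\rho_{J_i}$ in the pseudometric $\psi_{J_i}$, and assign to each point a ball containing it. If $t$ and $t'$ are assigned the same ball for every $i$, then $\psi_T(t-t')^2\le3\alpha^2/4$. By \eqref{sep}, this cannot happen for two distinct multiples of $1/N$ in $[0,1]$. There are more than $N$ such multiples, so $\prod_iK_{J_i}(\rho_{J_i})\ge N$. This proves \eqref{part}.

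Lemmas~\ref{lG} and~\ref{lU} now give $\E h(I')\ge\vartheta h_0$. Using \eqref{Ip} and $\lambda\ge M/8$, we conclude that
$$Q(F_a,1)\ll\frac{e^{-\vartheta h_0}}{R\sqrt\lambda}\ll\sqrt{\frac mB}\,\big(N^{-\theta}+e^{-B/1280}\big).$$
Since $m\le B$, the proof is complete. $\square$
\medskip

All the examples for fixed families come from the next lemma.

\begin{lemma}\label{lF}
Let $\omega_1,\ldots,\omega_m$ be real numbers that are linearly independent over $\mathbf Q$, and let $Y_1,\ldots,Y_m$ have laws in $\mathcal F$. Suppose that
$$\omega_jY_j=y_j+\sum_{i=1}^du_i\zeta_{ji},\qquad j=1,\ldots,m,$$
where the $y_j$ and $u_i$ are real numbers, and the $\zeta_{ji}$ are integer-valued random variables with finite variances. Then $\varkappa(\mathcal F)\le d/m$.
\end{lemma}

\emph{Proof.} After renumbering and rescaling, assume that $\omega_1=1=\max_j|\omega_j|$. Fix $0<\varepsilon<1/2$ and a small $\delta>0$, and put $\nu=\lceil\delta^{-2-\varepsilon}\rceil$. Let $s$ be a large integer, and let $\eta_1,\ldots,\eta_s\in[1,2]$. For all $i\le s$ and $j\le m$, take $\nu$ summands with weight $\eta_i\omega_j$ and law $\mathcal L(Y_j)$. The sum of the $m\nu$ terms with a given $i$ has an atom of mass at least $(C_1\nu)^{-d/2}$, where $C_1$ depends only on the data of the lemma. Hence
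\begin{equation}\label{atom}
Q(F_a,0)\ge(C_1\nu)^{-ds/2}.
\end{equation}

Choose the $\eta_i$ independently and uniformly in $[1,2]$. Call an index $i$ bad at $t$ if $\max_j\langle t\eta_i\omega_j\rangle\le2\delta$. For $t\ge1/4$, the coordinate $j=1$ alone shows that this has probability at most $4\delta(1+1/t)\le20\delta$. The linear flow with frequencies $\omega_j$ is equidistributed on the torus. So there is $t_0=t_0(\delta)$ such that the probability is at most $(20\delta)^m$ for $t\ge t_0$.

Put $D=\delta^{-(1-2\varepsilon)ms}$, and consider the points $1/4+r\delta/2\le D$, $r=0,1,\ldots$. The probability that at least $(1-\varepsilon)s$ indices are bad at one of these points does not exceed
$$\frac{2t_0}\delta\big(2(20\delta)^{1-\varepsilon}\big)^s+\frac2\delta\big(2\cdot20^m\delta^{\varepsilon m}\big)^s.$$
If $\delta$ is small in terms of $\varepsilon$ and $m$, this tends to zero as $s\to\infty$. For large $s$, fix $\eta_i$ for which the event does not occur.

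Every $t\in[1/4,D]$ is within $\delta/2$ of one of the chosen points, and $\|a\|_\infty\le2$. So at least $\varepsilon s$ indices $i$ have $\max_j\langle t\eta_i\omega_j\rangle\ge\delta$. Consequently $\psi(t)\ge\alpha$ on $[1/4,D]$, where $\alpha^2=\varepsilon s\delta^{-\varepsilon}$. On $[0,1/4]$ we have $\psi(t)=t\|a\|$. Thus \eqref{RV} holds with $\gamma=1$, and $\|a\|\ge1$.

Suppose that \eqref{kap} is valid. Combine it with \eqref{atom}, take $s$th roots and let $s\to\infty$. We get
$$(C_1\nu)^{-d/2}\le\max\big\{\delta^{(1-2\varepsilon)m\kappa},\,\exp(-b\varepsilon\delta^{-\varepsilon})\big\}.$$
Letting $\delta\to0$ gives $(1-2\varepsilon)m\kappa\le(1+\varepsilon/2)d$. It remains to let $\varepsilon\to0$. $\square$
\medskip

\emph{Proof of Theorem \ref{t4}.} The numbers $\omega_j=1/(\pi+j)$ are linearly independent over $\mathbf Q$, since $\pi$ is transcendental.

(a) Take the laws \eqref{laws} with $q_j=\pi+j$ and a uniformly chosen $d$-element set $I$. They satisfy \eqref{O} with $\theta=d/m$, so $\varkappa\ge d/m$ by Corollary~\ref{c1}. If $j\in I$, then $\omega_jx_I$ is an integer combination of $1,\pi,\ldots,\pi^{d-1}$. Lemma~\ref{lF} gives $\varkappa\le d/m$.

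(b) Put $\tau=\min_{i\ne l}|\omega_i-\omega_l|$ and $V=(m-1)^{-2}\sum_{i\ne l}E_{\omega_i-\omega_l}$. Then $M(V,\tau)=m/(m-1)$. The terms with $i,l\ne j$ have total mass $(m-2)/(m-1)$, and their sum is dominated by the symmetrization of $F_j$. So \eqref{O} holds with $\theta=1-2/m$, and $\varkappa\ge1-2/m$.

On the other hand, put $\Omega=\omega_1\cdots\omega_m$. For distinct $i,j,l$,
$$\omega_j(\omega_i-\omega_l)=(l-i)\,\Omega\prod_{r\notin\{i,j,l\}}(\pi+r).$$
This is an integer combination of the $m-2$ numbers $\Omega,\Omega\pi,\ldots,\Omega\pi^{m-3}$. Lemma~\ref{lF} gives $\varkappa\le1-2/m$. $\square$
\medskip

\emph{Proof of Theorem \ref{t5}.} Let $1/h_1,\ldots,1/h_d$ be linearly independent over $\mathbf Q$. If $Y_j$ has the $j$th law, then $Y_j/h_j$ is integer-valued up to a shift. Lemma~\ref{lF}, with these $d$ numbers as the $\omega_j$ and the single generator $u_1=1$, gives $\varkappa\le1/d$.

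For the converse, let $D=1$. The symmetrization of the $j$th law has an atom at some non-zero multiple $x_j$ of $h_j$. Let $j(k)$ be the index of the law of $X_k$, and put $\Psi(t)=\sum_k\varphi_k(x_{j(k)}t)$. By \eqref{start}, we have $Q(F_a,1)\ll\E e^{-b_1\Psi(\xi)}$, where $b_1>0$ depends only on $\mathcal F$. By \eqref{gauss}, replacing $\xi$ by $\xi/x_i$ changes this expectation by a factor bounded above and below in terms of $\mathcal F$. Apply Lemma~\ref{lG} to the vector of all the numbers $a_kx_{j(k)}/x_i$, $k\le n$, $i\le d$. It gives
$$Q(F_a,1)^d\ll_{\mathcal F}\prod_{i=1}^d\E e^{-b_1\Psi(\xi/x_i)}\le\E\exp\Big(-b_1\sum_{i=1}^d\Psi(\xi/x_i)\Big).$$

There are integers $q\ge1$ and $r_{ji}$ such that $q=\sum_{i\le d}r_{ji}x_j/x_i$ for all $j$. The function $\sqrt{\varphi_k}$ is even and subadditive. So the Cauchy inequality yields
$$\varphi_{[n]}(qt)\le\Big(\max_j\sum_ir_{ji}^2\Big)\sum_{i=1}^d\Psi(t/x_i).$$
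Hence, by \eqref{gauss} and \eqref{full}, with some $b_2>0$ depending only on $\mathcal F$,
$$Q(F_a,1)^d\ll_{\mathcal F}\E e^{-b_2\varphi_{[n]}(\xi)}\ll_{\mathcal F}\frac1{\gamma\|a\|}+e^{-8b_2\alpha^2}.$$
Taking $d$th roots, we obtain \eqref{kap} with $\kappa=1/d$. $\square$

\begin{thebibliography}{99}

\bibitem{EGZ} Yu.S. Eliseeva, F. G\"otze and A.Yu. Zaitsev, Estimates for the concentration functions in the Littlewood--Offord problem, Zap. Nauchn. Semin. POMI 420 (2013), 50--69; arXiv:1203.6763.

\bibitem{EZ} Yu.S. Eliseeva and A.Yu. Zaitsev, Estimates for the concentration functions of weighted sums of independent random variables, Theory Probab. Appl. 57 (2013), 670--678; arXiv:1203.5520.

\bibitem{EZ2} Yu.S. Eliseeva and A.Yu. Zaitsev, On the Littlewood--Offord problem, J. Math. Sci. 214 (2016), 467--473; arXiv:1411.6872.

\bibitem{Esseen} C.-G. Ess\'een, On the concentration function of a sum of independent random variables, Z. Wahrsch. Verw. Geb. 9 (1968), 290--308.

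\bibitem{Fer} M. Fernandez V, A distance theorem for inhomogenous random rectangular matrices, arXiv:2408.06309.

\bibitem{FS} O. Friedland and S. Sodin, Bounds on the concentration function in terms of Diophantine approximation, C. R. Math. Acad. Sci. Paris 345 (2007), 513--518.

\bibitem{Gin} J. Ginibre, General formulation of Griffiths' inequalities, Comm. Math. Phys. 16 (1970), 310--328.

\bibitem{GZ} F. G\"otze and A.Yu. Zaitsev, A new bound in the Littlewood--Offord problem, arXiv:2112.12574.

\bibitem{Kesten} H. Kesten, A sharper form of the Doeblin--L\'evy--Kolmogorov--Rogozin inequality for concentration functions, Math. Scand. 25 (1969), 133--144.

\bibitem{LTV} G.V. Livshyts, K. Tikhomirov and R. Vershynin, The smallest singular value of inhomogeneous square random matrices, Ann. Probab. 49 (2021), 1286--1309.

\bibitem{Lov} L. Lov\'asz, Submodular functions and convexity, in: Mathematical Programming: The State of the Art, Springer, Berlin, 1983, 235--257.

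\bibitem{MT} M. Madiman and P. Tetali, Information inequalities for joint distributions, with interpretations and applications, IEEE Trans. Inform. Theory 56 (2010), 2699--2713.

\bibitem{Petrov} V.V. Petrov, Sums of Independent Random Variables, Springer, Berlin, 1975.

\bibitem{RS} O. Regev and N. Stephens-Davidowitz, An inequality for Gaussians on lattices, SIAM J. Discrete Math. 31 (2017), 749--757.

\bibitem{RV} M. Rudelson and R. Vershynin, The smallest singular value of a random rectangular matrix, Comm. Pure Appl. Math. 62 (2009), 1707--1739.

\bibitem{V} R. Vershynin, Invertibility of symmetric random matrices, Random Structures Algorithms 44 (2014), 135--182.

\end{thebibliography}

\end{document}
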